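# On the Learnability of Energy-Based Sequence Models with Uncomputable Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that uncomputable partition functions do not prevent energy-based sequence models from being learned. One algorithm learns the whole class of efficiently computable weighted languages. From $N$ samples of an arbitrary distribution, it returns a model whose expected log loss exceeds that of any normalizable program $\theta$ by $O((1+|\theta|)/N)$. This is the rate we would get if all partition functions were given. The $1/N$ term is necessary for *every* model whose partition function is uncomputable. Moreover, learners restricted to models with computable partition functions can have infinite loss. We then consider softmax Transformers of any fixed width and depth, normalized over strings of all lengths. For these families, approximate global maximum likelihood is computable in quasi-polynomial time. For smooth Transformer encoders, the partition function itself is computable whenever it is finite.

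## 1 Introduction

An **energy-based model** (EBM) of sequences assigns a weight $\tilde p(x)$ to every string. If its **partition function** $Z=\sum_x\tilde p(x)$ is finite and positive, it defines a distribution $p=\tilde p/Z$. Such models can express distributions that efficient autoregressive models cannot (Lin et al., 2021).

Lin & McCarthy (2022) found a serious difficulty with them. Even a model with polynomial-time weights can hide most of its mass on strings that no algorithm knows to look for. Consequently $Z$ cannot be approximated, and two models cannot be compared by held-out likelihood. They proposed that this makes expressive EBMs unlearnable, and recommended three restricted 'palliative' families. They asked whether one can do better than these restrictions, and up to what embedding size Transformers are safe.

Learning, however, asks for less than a comparison of two given models. It asks for *some* model that is as good as the best candidate. We show that such a model can be found even when the likelihood it has to match is uncomputable. There are two ways to do so.

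The first works for every family. We rescale each candidate using the data, in a way that keeps its total weight below one whatever it is hiding, and then mix the candidates. The result competes with the best correctly normalized candidate at the optimal rate (Theorem 1). We assume nothing about the data distribution, the lengths of its strings, or the partition functions.

The second returns parameters from the original family. For softmax Transformers, the total weight of strings of length $n$ grows at an exponential rate that can be read off from short strings (Theorem 4). A small change to the output bias then suppresses any hidden mass at almost no cost in likelihood, which makes maximum likelihood computable (Theorem 5). For smooth encoders this change is unnecessary, and every embedding size is safe (Theorem 6).

We proceed as follows. After the definitions in §2, we give the general learner in §3 and its limits in §4. We treat Transformers in §§5–6 and discuss earlier work in §7. Table A.1 collects the results, and Appendix B contains complete proofs.

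## 2 Background

### 2.1 Weighted languages

Let $V$ be a finite vocabulary with at least two letters, two of which we call $\mathtt 0$ and $\mathtt 1$. We order the nonempty strings $V^+$ by length and then lexicographically, and write this order as $\preceq$. Logarithms are natural.

A **weighted language** is a function $\tilde p:V^+\to\mathbb R_{\ge0}$. It is **normalizable** if $0<Z<\infty$. We call it **computable** if an algorithm returns its weights as rational numbers. It belongs to **EC** if this takes polynomial time (Lin et al., 2021). A real number is computable if an algorithm approximates it to any requested precision.

A finite or countable family $(\tilde p_j)$ is **enumerable** if one algorithm computes $\tilde p_j(x)$ from $j$ and $x$. Its members need not be normalizable. In particular, EC is enumerable: read each bit string $\theta$ as a program with a polynomial clock.

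### 2.2 Learners and certified languages

A computable weighted language $q$ is **certified** if $\sum_xq(x)\le1$. For a distribution $\mu$, we write
$$\mathrm{KL}(\mu\|q)=\sum_x\mu(x)\log\frac{\mu(x)}{q(x)}\in[0,\infty].$$
Normalizing $q$ can only decrease this quantity. Thus $q(x)$ can be reported as a held-out probability without knowing the partition function of $q$.

A **learner** is an algorithm that maps each finite sample to a program for a certified language. We write $\hat q_N$ for its output on $N$ independent samples.

### 2.3 Soft Transformer families

Fix a bounded box $\Theta$ of parameter vectors with rational corners, and a vector $\omega\in\mathbb R^r$ of algebraic frequencies, such as the usual $10000^{-2j/d}$. Position $i$ has **phase** $\tau_i=i\omega\bmod2\pi$. On a string $x$ of length $n$, the network starts from
$$h_i^0=\mathrm{emb}_\theta(x_i,\cos\tau_i,\sin\tau_i)\in\mathbb R^d$$
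and applies $L$ layers, each of one of two kinds.

An **attention layer** computes $h_i'=G_\theta(h_i,a_i)$, where
$$a_i=\frac{\sum_j\kappa(h_i,h_j)\,U_\theta(h_j)}{\sum_j\kappa(h_i,h_j)},\qquad\kappa(h,h')=\exp\langle Q_\theta(h),K_\theta(h')\rangle.$$
The sums range over $j\le i$ (**masked**) or over $j\le n$ (**unmasked**).

A **fading layer** computes $h_i'=\Psi_\theta((h_{i+t})_{t\in\mathbb Z})$, where positions outside the string hold a padding symbol. Let $\operatorname{dist}(h,h')=\min(1,\|h-h'\|)$, with padding at distance $1$ from every vector. For each bound on the norms of the input vectors, we require constants $C$ and $\lambda<1$ such that
$$\|\Psi_\theta(u)-\Psi_{\theta'}(u')\|\le C\|\theta-\theta'\|+C\sum_t\lambda^{|t|}\operatorname{dist}(u_t,u'_t).\tag{1}$$

The energy is $E_\theta(x)=\sum_ie_\theta(h_i^L)$. We write the **output bias** $b\in\mathbb R$ separately:
$$\tilde p_{\theta,b}(x)=e^{-E_\theta(x)-b|x|},\qquad Z_n(\theta)=\sum_{|x|=n}e^{-E_\theta(x)},\qquad Z(\theta,b)=\sum_{n\ge1}Z_n(\theta)e^{-bn}.$$
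The tokenwise maps $\mathrm{emb},Q,K,U,G,e$ must be Lipschitz on bounded sets, jointly in $\theta$ and their input. On bounded inputs, these maps and $\Psi$ must be computable to precision $\eta$ in time polynomial in $1/\eta$ and the input length. We call the result a **soft Transformer family**.

This definition covers the standard components.

- ReLU, GELU, SwiGLU, residual connections, and layer normalization with its usual positive stabilizer are admissible tokenwise operations.
- Multiple heads and rotary encodings only require extra coordinates.
- Convolutions, sliding-window attention, ALiBi attention, and gated linear recurrences with locally Lipschitz gates in $(0,1)$ are fading layers.
- A fading layer can read the next token, so the energy may include autoregressive log probabilities.

It excludes the hard attention, unbounded positional encodings, and extra decoding steps of the Transformers that Lin & McCarthy (2022) construct.

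## 3 Every enumerable family of EBMs can be learned

### 3.1 Calibrating one EBM on data

Two natural approaches fail. If we divide $\tilde p$ by an estimate of $Z$, a candidate with hidden mass receives scores that are too high, and can beat better candidates. If we cut $\tilde p$ off at the longest training string, the log loss can be infinite. Theorem 3 will show that adding an autoregressive tail does not repair this.

We instead let the normalizer depend on the **cumulative weight**
$$F(x)=\sum_{y\preceq x}\tilde p(y),$$
which is a finite sum. Given samples $X_1,\dots,X_m$, let $M=\max_iF(X_i)$ and define
$$q(x)=\tilde p(x)\,\psi(F(x)),\qquad\psi(u)=\frac m{m+1}\cdot\frac1{\max(u,M)\,\bigl(1+m\log^+(u/M)\bigr)^2},\tag{2}$$
where $\log^+=\max(\log,0)$. If $M=0$, let $q=0$.

**Lemma 1.** *For every weighted language $\tilde p$ and every sample, $\sum_xq(x)\le1$. If $\tilde p$ is normalizable and the samples are drawn independently from any distribution $\mu$, then*
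$$\mathbb E\,\mathrm{KL}(\mu\|q)\le\mathrm{KL}(\mu\|p)+\frac{11}m.$$

*Proof sketch.* The sum is a lower Riemann sum of $\psi$, which integrates to one. A test string far beyond the sample incurs an unbounded penalty. But whenever this penalty is large in expectation, $M$ is typically below $Z$, so $q$ gains over $p$ on the other strings. Exchangeability shows that the gain offsets the penalty up to $11/m$. □

### 3.2 Competing with every candidate at once

**Theorem 1.** *Let $(\tilde p_j)$ be an enumerable family, and let $(\pi_j)$ be a computable sequence of positive rationals that sums to one. There is a learner such that, for every distribution $\mu$ and every $N$,*
$$\mathbb E\,\mathrm{KL}(\mu\|\hat q_N)\le\inf_{j:\ \tilde p_j\text{ normalizable}}\left\{\mathrm{KL}(\mu\|p_j)+\frac{\log(1/\pi_j)}{N-m+1}+\frac{13}m\right\}.$$
*Here $m=m(N)\in\{1,\dots,N\}$ is any computable choice, and the learner is obtained effectively from programs for the family, $\pi$ and $m$.*

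*Proof sketch.* Calibrate each candidate on $m$ samples, and form a progressive mixture on the rest. Every calibrated candidate has total weight at most one, so we never need to recognize the normalizable ones. □

For a list of $k$ candidates, the choice $m=\lceil N/\sqrt{\log k}\rceil$ gives excess loss $(1+o(1))(\log k)/N$ as $k\to\infty$. The order $(\log k)/N$ is optimal even for normalized candidates (Lecué, 2006). For all of EC, we take $\pi_\theta=2^{-2|\theta|-1}$ and $m=\lceil N/2\rceil$:

**Corollary 1.** *A single learner satisfies*
$$\mathbb E\,\mathrm{KL}(\mu\|\hat q_N)\le\mathrm{KL}(\mu\|p_\theta)+\frac{3|\theta|+28}N$$
*for every distribution $\mu$, every $N$, and every program $\theta$ for a normalizable EC language.*

Global normalization, infinite support, and unbounded treewidth are therefore compatible with consistency in KL divergence. This does not contradict the undecidability of model selection, because the learner never finds out which candidate is best.

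## 4 What uncomputability does cost

### 4.1 Every uncomputable $Z$ costs order $1/N$

Suppose that $\tilde p$ is known and the data come from $p$. If $Z$ is computable, a learner can ignore the data and have divergence $2^{-N}$. Otherwise, the rate in Theorem 1 cannot be improved.

**Theorem 2.** *Let $\tilde p$ be any computable, normalizable weighted language whose partition function is uncomputable. On samples from $p$, every learner has*
$$\mathbb E\,\mathrm{KL}(p\|\hat q_N)\ge\frac1{200N}\quad\text{for infinitely many }N.$$

*Proof sketch.* Knowing $Z$ to relative error $1/(4N)$ lets us simulate $N$ samples. A faster learner would turn those samples into an estimate with half the error. Repeating this would compute $Z$. □

### 4.2 Palliative alternatives cannot learn EC

The output of Theorem 1 may itself have an uncomputable partition function. This is unavoidable.

**Theorem 3.** *There is a normalizable $\tilde p\in\mathrm{EC}$, with $p$ of finite entropy, such that $\mathrm{KL}(p\|q)=\infty$ for every distribution $q$ whose probabilities can be computed to arbitrary precision.*

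The theorem applies to all three palliative families of Lin & McCarthy (2022), and to any other family with computable weights and partition functions. On this $p$, every such restriction has infinite divergence, whereas Corollary 1 achieves $O(1/N)$.

### 4.3 The learner cannot always return a candidate

**Proposition 1.** *Fix any $N$. No algorithm, given two normalizable EC languages and $N$ samples from one of them, is guaranteed to return with probability at least $2/3$ a candidate within total variation distance $0.9$ of the source.*

To obtain parameters from a given family, we must therefore use its architecture.

## 5 Maximum likelihood is computable for soft Transformers

Fix a soft Transformer family. Constants, including those in the exponents of running times, may depend on the family but not on $\theta\in\Theta$.

### 5.1 Short strings reveal the growth rate

**Theorem 4.** *There are constants $C,\alpha>0$ and a function $\gamma:\Theta\to\mathbb R$ such that, for all $n$ and $\theta$,*
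$$\left|\frac1n\log Z_n(\theta)-\gamma(\theta)\right|\le Cn^{-\alpha}.$$

*Proof sketch.* Cut a string into chunks that start at nearly the same phase. Its energy per token is approximately determined by the frequencies of short windows in these chunks. Take the frequencies that carry the most weight at one length, and reproduce them with Markov chains at another length. This nearly preserves both energy and entropy per token. □

We call $\gamma(\theta)$ the **growth rate**. The partition function is infinite when $b<\gamma(\theta)$, and its tail has an explicit geometric bound when $b>\gamma(\theta)$. Theorem 4 says nothing about the critical value $b=\gamma(\theta)$.

### 5.2 Maximum likelihood can avoid the critical value

For strings $x_1,\dots,x_N$ of mean length $\ell$, the negative log likelihood is
$$\mathcal L(\theta,b)=\frac1N\sum_tE_\theta(x_t)+b\ell+\log Z(\theta,b).$$
It is $+\infty$ when the partition function diverges.

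**Theorem 5.** *For every soft Transformer family, there is a deterministic algorithm that takes a dataset and $\varepsilon\in(0,1/2)$ and returns rational parameters $(\hat\theta,\hat b)$ with*
$$\mathcal L(\hat\theta,\hat b)\le\inf_{\theta\in\Theta,\ b\in\mathbb R}\mathcal L(\theta,b)+\varepsilon.$$
*It also returns $\log Z(\hat\theta,\hat b)$ to within $\varepsilon$. It runs in time $\operatorname{poly}(N\ell)\cdot\exp(\operatorname{polylog}(\ell/\varepsilon))$.*

*Proof sketch.* Increasing $b$ by $\delta$ costs at most $\delta\ell$, so some near-optimal point lies at distance $\Omega(\varepsilon/\ell)$ above the critical value. Theorem 4 identifies such points and shows that only polynomially many lengths matter there. A dynamic program handles each length. □

**Corollary 2.** *Suppose that $N\ge5$ samples come from a distribution $\mu$ with $\mathbb E|X|^2\le\sigma^2$. For $\varepsilon=N^{-1/2}$, the output of Theorem 5 satisfies*
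$$\mathbb E\,\mathrm{KL}(\mu\|p_{\hat\theta,\hat b})\le\inf_{Z(\theta,b)<\infty}\mathrm{KL}(\mu\|p_{\theta,b})+\frac{C\sigma\log N}{\sqrt N}.$$

## 6 Smooth encoders have computable partition functions

A soft Transformer family is a **smooth encoder family** if all of its layers are unmasked attention layers and its tokenwise maps are infinitely differentiable. We require each derivative to be bounded on bounded sets, uniformly in $\theta$. A bidirectional Transformer with GELU activations, layer normalization, and sinusoidal or rotary encodings is an example.

**Theorem 6.** *In a smooth encoder family, $Z_n(\theta)\ge e^{n\gamma(\theta)-C}$ for all $n$ and $\theta$. Hence $Z(\theta,b)<\infty$ if and only if $b>\gamma(\theta)$.*

*There is an algorithm that takes rational $\theta$, $b$ and $\varepsilon\in(0,1/2)$, halts exactly when $Z=Z(\theta,b)$ is finite, and then returns $\log Z$ to within $\varepsilon$. Its running time is polynomial in the input length and quasi-polynomial in $(2+|b|+Z)/\varepsilon$.*

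*Proof sketch.* At any length, the best distribution with independent letters depends smoothly on the phase. Reusing it at length $n$ changes the free energy per token by only $O(1/n)$. So the series diverges at the critical value, and Theorem 4 handles every other value. □

There is thus no largest safe embedding size for these models. The lower bound does need smoothness. Over $V=\{\pm1\}^3$, one ReLU layer computes $E(x)=\|\sum_ix_i\|_1$. Then $Z_n=\Theta(8^nn^{-3/2})$, and $Z$ is finite at the critical value. Theorem 5 still applies to such models.

## 7 Related work

The closest work is Lin & McCarthy (2022). Our Theorem 3 and Proposition 1 use their device of hiding weight on halting computations, which goes back to Lin et al. (2021). Chen et al. (2018) proved undecidability results for recurrent language models. Du et al. (2023) showed that autoregressive Transformers put no probability on infinite strings. Cotterell et al. (2023, Question 2.1) ask when a globally normalized energy is normalizable, and Theorem 6 answers this for smooth encoders.

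Noise-contrastive estimation avoids computing $Z$ (Gutmann & Hyvärinen, 2010; Ma & Collins, 2018), and Matsuda et al. (2021) developed model selection criteria for it and for score matching. Their guarantees are asymptotic, and under misspecification they concern surrogate losses. We know of no earlier distribution-free bound against the true log loss of unnormalized candidates on an infinite domain.

The progressive mixture in Theorem 1 is due to Barron (1987), Yang (2000), and Catoni (2004). The new ingredient is Lemma 1. It treats $Z$ as the unknown endpoint of a uniform distribution, and the tail of $\psi$ has the shape of a universal code (Elias, 1975). The bootstrapping argument for Theorem 2 follows the idea of Vovk (2009), who showed for regular parametric models that computable estimators can be superefficient only at computable points.

Exact language emptiness is undecidable for simple Transformers (Sälzer et al., 2025; Yang et al., 2026). Those results distinguish arbitrarily small differences in token frequencies, which do not affect the growth rate. Our stability lemma is related to the sensitivity bounds of Hahn (2020), and more closely to Izzo et al. (2025), who simulate long strings by short ones for one- and two-layer Transformers. Theorem 4 requires a simulation that works at any depth, handles aperiodic positional encodings, and also preserves the *number* of strings. Its counting step is the method of types (Csiszár, 1998).

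Our fixed-length subroutine uses the polynomial approximation of attention (Alman & Song, 2023). Theorem 6 uses the view of attention as a map on measures (Sander et al., 2022) and the mean-field approximation (Eldan & Gross, 2018; Koehler et al., 2022). That literature studies a fixed number of variables, whereas the difficulty here lies in the sum over lengths.

## 8 Conclusion and future work

Partition functions of expressive sequence models can be uncomputable, but the models can still be learned. In general the additional loss is of order $1/N$. For softmax Transformers, one can also compute near-optimal parameters of the original model.

These results have two limitations. First, the output of Theorem 1 need not belong to EC, since $F(x)$ can take exponential time to compute. For a finite list of EC candidates, this affects only strings that come after every calibration sample. We do not know whether it can be avoided. Second, the constants in §§5–6 grow rapidly with the architecture and its weight bound, so the algorithms are not practical as stated. It would be useful to know whether growth rates of trained networks can be certified from strings of realistic length.

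## A Summary of results

| Family | Approximating $Z$ | Learning a member of the family | Learning a certified language |
|---|---|---|---|
| Arbitrary enumerable | ✗ (Lin & McCarthy, 2022) | ✗ (Proposition 1) | ✓ (Theorem 1) |
| Soft Transformer | ✓ when $b>\gamma(\theta)$ (Lemma 5) | ✓ (Theorem 5, Corollary 2) | ✓ |
| Smooth encoder | ✓ whenever finite (Theorem 6) | ✓ | ✓ |

Table A.1: What an algorithm can guarantee for each kind of family.

## B Proofs of theorems from main text

### B.1 Proof of Lemma 1

Assume $M>0$, as otherwise $q=0$. The function $\psi$ is nonincreasing, and $\int_0^\infty\psi=\frac m{m+1}(1+\frac1m)=1$. The intervals $(F(x)-\tilde p(x),F(x)]$ are disjoint, and $q(x)$ is at most the integral of $\psi$ over the interval of $x$. Hence $\sum_xq(x)\le1$, even if $Z=\infty$.

For the second claim we may assume $\mathrm{KL}(\mu\|p)<\infty$. Draw one more sample $X_{m+1}$, and put
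$$W_i=m\log\bigl(Z/F(X_i)\bigr)\ge0.$$
These variables are integrable. Indeed, under $p$ the event $F(X)\le uZ$ has probability at most $u$, so $\mathbb E_p(Z/F)^{1/2}\le2$. The inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|p)+\log\mathbb E_pe^f$ then gives $\mathbb E_\mu\log(Z/F)<\infty$.

Let $A\le B$ be the two smallest values among $W_1,\dots,W_{m+1}$. By (2),
$$\log\frac{p(X_{m+1})}{q(X_{m+1})}=\log\Bigl(1+\frac1m\Bigr)-\frac Am+2\log(1+B-A)\cdot\mathbb 1\{W_{m+1}\text{ is the unique minimum}\}.$$
Write $a=\mathbb EA$. By exchangeability,
$$m\bigl(\mathbb E\,\mathrm{KL}(\mu\|q)-\mathrm{KL}(\mu\|p)\bigr)\le1-a+2\,\mathbb E\log(1+B).\tag{3}$$
If $a=0$, then every $W_i$ vanishes almost surely and we are done.

Otherwise, split the $m+1$ indices into two groups, each of size at least $\lfloor(m+1)/2\rfloor\ge(m+1)/3$. If $B>w$, then all values in one of the groups exceed $w$. By independence and Markov's inequality,
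$$\Pr(B>w)\le2\Pr(W_1>w)^{(m+1)/3}=2\Pr(A>w)^{1/3}\le2(a/w)^{1/3}.$$
Therefore
$$\mathbb E\log(1+B)=\int_0^\infty\frac{\Pr(B>w)}{1+w}\,dw\le\log(1+8a)+\int_{8a}^\infty2(a/w)^{1/3}\frac{dw}w=\log(1+8a)+3.$$
The right side of (3) is at most $7-a+2\log(1+8a)$. This is largest at $a=15/8$, where it is less than $11$. □

### B.2 Proof of Theorem 1

Apply (2) to each $\tilde p_j$ using the first $m$ samples, and call the result $q_j^0$. Put
$$q_j(x)=\frac{Nq_j^0(x)+(2|V|)^{-|x|}}{N+1}.$$
Each $q_j$ is positive and has total weight at most one. Passing from $q_j^0$ to $q_j$ increases the divergence by at most $1/N$.

Let $Y_1,\dots,Y_k$ be the other $k=N-m$ samples. For $0\le t\le k$, define
$$q^{(t)}(x)=\frac{\sum_j\pi_j\,q_j(x)\prod_{s\le t}q_j(Y_s)}{\sum_j\pi_j\prod_{s\le t}q_j(Y_s)},\qquad\bar q=\frac1{k+1}\sum_{t=0}^kq^{(t)}.$$
These also have total weight at most one. For a fresh sample $Y_{k+1}$ and any $j$, telescoping gives
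$$\prod_{t=0}^kq^{(t)}(Y_{t+1})\ge\pi_j\prod_{t=0}^kq_j(Y_{t+1}).$$
Divide by $\prod_t\mu(Y_{t+1})$, take logarithms and expectations, and use the convexity of KL in its second argument. We obtain
$$\mathbb E\,\mathrm{KL}(\mu\|\bar q)\le\mathbb E\,\mathrm{KL}(\mu\|q_j)+\frac{\log(1/\pi_j)}{k+1}.$$

In each series above, the $j$th term is computable to any precision and is at most $\pi_j$. Since $\sum_j\pi_j=1$, the tails have computable bounds. The denominators are positive, so $\bar q(x)>0$ can be computed to any precision. The learner outputs a program that finds a rational $\hat q_N(x)\in[e^{-1/N}\bar q(x),\bar q(x)]$.

This language is certified. By Lemma 1, the remaining losses add up to at most $11/m+2/N\le13/m$. □

### B.3 Proofs for §4

*Proof of Theorem 2.* Suppose that the expected divergence is below $1/(200N)$ for all $N\ge N_0$. Write $t(y)=\sum_{x\succ y}p(x)$. Given a string $y_N$ with $t(y_N)\le1/(4N)$, we will compute a string $y_{2N}$ with $t(y_{2N})\le1/(8N)$.

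Let $\delta=1/(50N)$. Call a sample of size $N$ *good* if the learner's output $q$ satisfies $\mathrm{KL}(p\|q)\le\delta$. By Markov's inequality, bad samples have probability at most $1/4$.

For any sample, we can search for the first $y$ with $\sum_{x\preceq y}q(x)>1-2\delta$. If the sample is good, the search halts, because $\sum_xq(x)\ge e^{-\delta}\ge1-\delta$. The weight of $q$ beyond $y$ is then less than $2\delta$. Moreover,
$$\delta\ge\mathrm{KL}(p\|q)\ge2-2\sum_x\sqrt{p(x)q(x)}\ge\sum_x\bigl(\sqrt{p(x)}-\sqrt{q(x)}\bigr)^2.$$
The triangle inequality gives $t(y)\le(1+\sqrt2)^2\delta<1/(8N)$.

Now condition on the event that all $N$ samples are $\preceq y_N$. This event has probability at least $3/4$, so bad samples have conditional probability at most $1/3$. The conditional distribution has finite support and rational probabilities, which we can compute without knowing $Z$.

Run the searches for all samples in this support in parallel, until those that have halted have conditional probability above $1/2$. This eventually happens, and at least one of the halted searches belongs to a good sample. Let $y_{2N}$ be the $\preceq$-largest of their outputs.

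Starting from one fixed valid $y_{N_0}$, we can thus compute $y_N$ for $N=N_0,2N_0,4N_0,\dots$. Since
$$F(y_N)\le Z\le\frac{F(y_N)}{1-1/(4N)},$$
the number $Z$ is computable, a contradiction. □

*Proof of Theorem 3.* For $e,k\ge1$, give the string $\mathtt 1^e\mathtt 0\mathtt 1^k\mathtt 0\mathtt 1^t$ weight $2^{-e-k}$ if machine $e$ halts on input $k$ after exactly $t$ steps. Give all other strings weight zero. This language is in EC. Each pair $(e,k)$ contributes at most one string, so $0<Z\le1$ and the entropy of $p$ is finite.

Let $q$ be as in the statement. Some machine $e$, on input $k$, sums the probabilities of $q$ until it finds an $n$ with $\sum_{|x|>n}q(x)<\exp(-4^k)$. It then runs for $n$ more steps and halts. The string of the pair $(e,k)$ therefore has probability at least $2^{-e-k}$ under $p$ and at most $\exp(-4^k)$ under $q$. The cross-entropy is at least $\sum_k2^{-e-k}4^k=\infty$. □

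*Proof of Proposition 1.* Given an input-free machine, define $\tilde p_i$ for $i\in\{1,2\}$ as follows. It gives weight $1$ to $\mathtt 0$. It gives weight $99$ to $\mathtt 1^t$ if the machine halts after exactly $t$ steps with output $i$. All other weights are zero.

By Kleene's recursion theorem, there is a machine that runs the proposed algorithm on its own pair $(\tilde p_1,\tilde p_2)$, with $N$ copies of $\mathtt 0$ as the sample, and outputs the answer. If it never halts, both candidates are point masses at $\mathtt 0$, and the algorithm fails to halt on a valid input. If it outputs $i$, then the other candidate is the point mass at $\mathtt 0$ and always produces this sample. The selected $p_i$ is at distance $0.99$ from it. □

### B.4 Proof of Theorem 4

From here on, $C$ and $c$ are positive constants that depend only on the family and may change between occurrences. We omit $\theta$ when it is fixed.

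Attention outputs are convex combinations of values. Together with (1), this shows by induction that all hidden states are bounded, uniformly in the string and in $\theta$. Hence $c\le\kappa\le C$. Each layer is also Lipschitz in $\theta$ and in the maximum norm over positions, uniformly in the length. In particular,
$$|E_\theta(x)|\le C|x|,\qquad|E_\theta(x)-E_{\theta'}(x)|\le C\|\theta-\theta'\|\,|x|.\tag{4}$$

We use the following case of Baker (1975, Theorem 3.1). If $\beta_0,\beta_1$ are algebraic numbers of bounded degree and of height at most $H\ge2$, then $\beta_0+\beta_1\log(-1)$ is either zero or larger than $H^{-C}$ in absolute value.

**Lemma 2.** *There are constants $A,A'>0$ with the following properties.*

1. *If $k\in\mathbb Z^r$ and $\langle k,\omega\rangle\ne0$, then the average of $e^{\mathrm it\langle k,\omega\rangle}$ over any $g$ consecutive integers $t$ has absolute value at most $C|k|^A/g$.*
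2. *For all small $\eta$, any $\lceil\eta^{-A'}\rceil$ consecutive integers include a **return time**: an integer $t$ such that each coordinate of $t\omega$ is within $\eta$ of $2\pi\mathbb Z$.*

*Proof.* Let $l$ be the integer nearest to $\langle k,\omega\rangle/2\pi$. Apply Baker's theorem with $\beta_0=\mathrm i\langle k,\omega\rangle$, $\beta_1=-2l$, and $\log(-1)=\mathrm i\pi$. The degrees are bounded and the heights are polynomial in $|k|$. The linear form is nonzero because $\pi$ is transcendental. So $|e^{\mathrm i\langle k,\omega\rangle}-1|\ge c|k|^{-A}$, and summing a geometric series proves the first claim.

For the second, let $D=\lceil\eta^{-3}\rceil$ and $\varphi(\tau)=\prod_{j=1}^r\cos^{2D}(\tau^{(j)}/2)$, where $\tau^{(j)}$ is the $j$th coordinate. This is a trigonometric polynomial of degree $D$ in each variable. Its coefficients are nonnegative and sum to one, and its constant coefficient is at least $(2D+1)^{-r}$. The average of $\varphi(t\omega)$ over $g$ consecutive integers is therefore at least $(2D+1)^{-r}-CD^A/g$.

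If none of these integers is a return time, the average is at most $\cos^{2D}(\eta/2)\le e^{-1/(4\eta)}$. For $A'=3(A+r)+1$ and small $\eta$, the two bounds are inconsistent. □

Fix a small $\eta$. Choose an integer $\rho=O(\log(1/\eta))$ such that $\sum_{|t|>\rho}\lambda^{|t|}\le\eta$ for every fading layer. If there are no fading layers, take $\rho=0$.

**Lemma 3.** *Let $x,y$ have lengths $m,n$. Let $(I,J)$ be a coupling of a uniform position of $x$ with a uniform position of $y$, and let $(I',J')$ be an independent copy. Let $\delta\ge\eta$. Suppose that, with probability at least $1-\delta$, the following hold for all $|t|\le L\rho$:*

- *Positions $I+t$ and $J+t$ exist, carry the same letter, and have phases within $2\eta$ in each coordinate.*
- *$I'\le I+t$ if and only if $J'\le J+t$.*

*Then $|E(x)/m-E(y)/n|\le C\delta^{2^{-L}}$.*

*Proof.* By (4), we may assume $\delta\le1$. Define
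$$\delta_l=\max_{|t|\le(L-l)\rho}\mathbb E\operatorname{dist}\bigl(h^l_{I+t}(x),h^l_{J+t}(y)\bigr).$$
The first condition gives $\delta_0\le C\delta$. The event that $I+t$ or $J+t$ falls outside its string contributes at most $\delta$ to each expectation. For a fading layer, (1) therefore gives $\delta_{l+1}\le C(\delta_l+\delta)$.

Consider a masked attention layer, and write $h$ and $\bar h$ for its inputs on $x$ and $y$. For existing positions $i=I+t$ and $j=J+t$, put
$$S_i=\mathbb E_{I'}\bigl[\mathbb 1\{I'\le i\}\,\kappa(h_i,h_{I'})\,(U(h_{I'}),1)\bigr],$$
and define $\bar S_j$ in the same way using $J'$. Comparing the integrands under the coupling gives
$$\mathbb E\|S_i-\bar S_j\|\le C(\delta_l+\delta),$$
where the expectation is restricted to existing positions.

The attention output $a_i$ is the first part of $S_i$ divided by its last coordinate, which is at least $ci/m$. Since $\bar a_j$ is bounded,
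$$\|a_i-\bar a_j\|\le C\,\frac mi\,\|S_i-\bar S_j\|.$$
For $0<s\le1$, the event $1\le i\le sm$ has probability at most $s$. Hence $\delta_{l+1}\le s+C(\delta_l+\delta)/s$, and optimizing $s$ gives $\delta_{l+1}\le C\sqrt{\delta_l+\delta}$. The same argument applies to an unmasked layer, whose denominator is at least $c$.

Thus $\delta_L\le C\delta^{2^{-L}}$. The lemma follows because $E(x)/m=\mathbb E\,e(h_I^L(x))$, and likewise for $y$. □

*Proof of Theorem 4.* Write $\gamma_n=\frac1n\log Z_n$, and set
$$\nu=2L\rho+1,\quad B=\lceil1/\eta\rceil,\quad g=\lceil\eta^{-A'}\rceil,\quad w=B(g+\nu),\quad s=w+g,\quad T=Bs|V|^\nu.$$
Since $\nu=O(\log(1/\eta))$, we have $\eta^{-2}\le T\le\eta^{-C}$. Consider any two lengths $m,n\ge T^4$.

**Profiles.** Let $R=\lfloor m/(Bs)\rfloor$. Divide the first $BRs$ of the $m$ positions into $B$ consecutive *blocks*, each made of $R$ *slots* of length $s$. By Lemma 2, each slot contains a *chunk* $\{t+1,\dots,t+w\}$ with $t$ a return time. Fix one such chunk per slot. Do the same at length $n$, with $R'=\lfloor n/(Bs)\rfloor\ge T^3$.

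For $1\le u\le w-\nu+1$, *window $u$* of a chunk consists of the $\nu$ letters starting at offset $u$. At both lengths, all but a $C\eta$ fraction of the positions are centers of windows.

Let $f_{\beta,u}(x)$ be the empirical distribution of window $u$ over the chunks in block $\beta$. Call the collection of these distributions the *profile* of $x$. At length $m$ there are at most $(m+1)^T\le e^{\eta m}$ profiles. Choose the profile $f$ whose strings have the largest total weight, and let $x$ be the heaviest string with that profile.

**Counting strings with profile $f$.** Define a Markov distribution $P_\beta$ on $V^w$. Draw its first window from $f_{\beta,1}$. For $u\ge2$, draw the last letter of window $u$ from $f_{\beta,u}$, conditioned on the preceding $\nu-1$ letters. Adjacent window distributions agree on their overlap, so by induction window $u$ has law $f_{\beta,u}$ under $P_\beta$.

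The log probability of a chunk under $P_\beta$ is a sum of functions of its individual windows. In any string with profile $f$, the average of each such function over a block equals its expectation under $P_\beta$. The product of the probabilities of all the chunks is therefore exactly $e^{-RH}$, where $H=\sum_\beta H(P_\beta)$ is the sum of the entropies.

It follows that the chunks can be filled in at most $e^{RH}$ ways. The other positions can be filled in at most $|V|^{C\eta m}$ ways. Hence
$$\gamma_m\le\frac{RH-E(x)}m+C\eta.\tag{5}$$

**Reproducing the profile at length $n$.** Form a random string $y$ of length $n$ by drawing the chunks in each block $\beta$ independently from $P_\beta$, and writing $\mathtt 0$ elsewhere. Its entropy is $H(y)=R'H$.

Let $\Delta$ be the average over $(\beta,u)$ of the total variation distance between $f_{\beta,u}(y)$ and $f_{\beta,u}$. The former is the empirical distribution of $R'$ independent draws from the latter, so $\mathbb E\Delta\le|V|^\nu/\sqrt{R'}\le\eta$.

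Given $y$, couple the window centers of $x$ and $y$ as follows. Choose $(\beta,u)$ uniformly. Then choose a uniform chunk in block $\beta$ of each string, coupled so that the two copies of window $u$ agree with the largest possible probability. The windows disagree with probability $\Delta$. Extend this to a coupling of uniform positions that differs from it with probability at most $C\eta$.

When the windows agree, the first condition of Lemma 3 holds, because both chunks follow return times. The second condition holds when the independent copy lies in a different block, which fails with probability $1/B$. So Lemma 3 applies with $\delta=C(\eta+\Delta)$. By Jensen's inequality,
$$\left|\frac{\mathbb E\,E(y)}n-\frac{E(x)}m\right|\le C\eta^{2^{-L}}.$$

Finally, $H\le CT$ and $|R/m-R'/n|\le T^{-4}$. Combining these bounds with (5) gives
$$\gamma_m\le\frac{H(y)-\mathbb E\,E(y)}n+C\eta^{2^{-L}}\le\gamma_n+C\eta^{2^{-L}}.\tag{6}$$
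The second step is the Gibbs inequality $\log Z_n\ge H(y)-\mathbb E\,E(y)$.

Since $m$ and $n$ can be exchanged, $|\gamma_m-\gamma_n|\le C\eta^{2^{-L}}$ for all $m,n\ge\eta^{-C}$. So $(\gamma_n)$ converges at a polynomial rate, uniformly in $\theta$. Small values of $n$ are covered by (4). □

### B.5 Proofs of Theorem 5 and Corollary 2

By (4), we can round $\theta$ to the working precision, so we omit the cost of reading it.

**Lemma 4.** *We can compute $\log Z_n(\theta)$ to within $\varepsilon$ in time $\exp(\operatorname{polylog}(n/\varepsilon))$.*

*Proof.* Let $\eta$ be a power of two of order $\varepsilon/(Cn)$. Define a rounded network by three changes:

- Evaluate every map to within $O(\eta)$, with outputs in $\eta\mathbb Z$.
- In fading layers, replace inputs beyond distance $\rho=O(\log(1/\eta))$ by padding.
- In attention layers, replace the exponential by its Taylor polynomial of degree $D=O(\log(1/\eta))$.

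Logits are bounded and layers are Lipschitz in the maximum norm. So every energy changes by at most $Cn\eta\le\varepsilon/2$.

Expanding the polynomial shows that a rounded attention output is determined by its query and by the sums $\sum_jK(h_j)^\beta\,(U(h_j),1)$, where $K(h_j)^\beta$ ranges over monomials of degree at most $D$. There are $O(D^d)$ such sums, and each has $\operatorname{polylog}(n/\varepsilon)$ bits.

Attach a *record* to each position. It contains the letter, the rounded states in all layers, the sums up to that position, and a copy of the sums over the whole string. We impose four checks:

1. Each state is computed correctly from the records within distance $\rho$.
2. The running sums start from zero and are updated correctly.
3. Adjacent records contain the same copy of the totals.
4. In the last record, the running sums equal the totals.

A check also fails if it meets a value outside the known range of the rounded network. By induction on the layers, each string has exactly one sequence of records that passes.

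The weight of this sequence is a product of one factor per record, and we round each factor to relative error $\eta$. The forward algorithm, run over windows of $2\rho+2$ records, sums these weights in the stated time. □

**Lemma 5.** *For $0<\delta\le1/2$, we can compute $\gamma(\theta)$ to within $\delta$ in time $\exp(\operatorname{polylog}(1/\delta))$. The same holds for $\log Z(\theta,b)$, provided that $\gamma(\theta)+\delta\le b\le1/\delta$.*

*Proof.* The first claim follows from Theorem 4 and Lemma 4, with $n=\operatorname{poly}(1/\delta)$.

For the second, Theorem 4 gives $Z_ne^{-bn}\le e^{-\delta n/2}$ for all $n\ge(2C/\delta)^{1/\alpha}$. Also $Z(\theta,b)\ge Z_1e^{-b}\ge e^{-C-1/\delta}$. So the lengths beyond some $\operatorname{poly}(1/\delta)$ contribute at most a $\delta/4$ fraction of $Z(\theta,b)$. Apply Lemma 4 to the remaining lengths. □

*Proof of Theorem 5.* We first bound the range of $b$. Finite loss requires $b\ge\gamma(\theta)\ge-C$. Let $b_1=C+\log(1/\varepsilon)$, with $C$ large enough that (4) gives $Z(\theta,b_1)\le(1+\varepsilon)Z_1(\theta)e^{-b_1}$. Since $\ell\ge1$, every $b\ge b_1$ satisfies
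$$b\ell+\log Z(\theta,b)\ge b_1(\ell-1)+\log Z_1(\theta)\ge b_1\ell+\log Z(\theta,b_1)-\varepsilon.$$
Restricting to $b\le b_1$ therefore loses at most $\varepsilon$.

Let $\delta$ be a rational of order $\varepsilon/(C\ell)$, small enough that $5\delta\le1$ and $b_1+1\le1/\delta$. By (4), there is a rational grid of $\operatorname{poly}(1/\delta)$ points in $\Theta$ such that each $\theta$ has a grid point $\theta'$ with
$$|E_\theta(x)-E_{\theta'}(x)|\le\delta|x|\quad\text{for all }x.$$
This also implies $|\gamma(\theta)-\gamma(\theta')|\le\delta$.

For each grid point $\theta'$, compute an estimate $\hat\gamma$ within $\delta$ of $\gamma(\theta')$. Take as candidates the pairs $(\theta',b')$ in which $b'$ is a multiple of $\delta$ in $[\hat\gamma+2\delta,\,b_1+1]$. Lemma 5 applies to every candidate. Evaluate each candidate's loss to within $2\delta$, and return the best one. This takes the stated time.

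To prove correctness, take any $(\theta,b)$ with finite loss and $b\le b_1$. Choose its grid point $\theta'$ and a multiple $b'$ of $\delta$ in $[b+4\delta,b+5\delta]$. Then
$$b'\ge\gamma(\theta)+4\delta\ge\gamma(\theta')+3\delta\ge\hat\gamma+2\delta,$$
so $(\theta',b')$ is a candidate. For every string,
$$e^{-6\delta|x|}\,\tilde p_{\theta,b}(x)\le\tilde p_{\theta',b'}(x)\le\tilde p_{\theta,b}(x).$$
The upper bound gives $Z(\theta',b')\le Z(\theta,b)$. The lower bound then gives $\mathcal L(\theta',b')\le\mathcal L(\theta,b)+6\delta\ell$. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. □

*Proof of Corollary 2.* The restriction to $-C\le b\le b_1$ also loses at most $\varepsilon$ in the population loss, by the same argument. The term $\log Z$ cancels in the difference between the empirical and population losses.

We use the maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). For functions indexed by a fixed box and satisfying (4), it bounds the expected largest deviation of an empirical mean from its expectation by $C\sigma/\sqrt N$. The term $b|x|$ contributes at most a further $C\sigma\log N/\sqrt N$, since $|b|\le C\log N$ on the relevant range.

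The expected excess loss is at most twice the sum of these bounds, plus $O(\varepsilon)$. Finally, subtract the entropy of $\mu$, which is finite because its mean length is finite. □

### B.6 Proof of Theorem 6

Let $\Omega=V\times(\mathbb R/2\pi\mathbb Z)^r$. For a probability measure $\xi$ on $\Omega$, define hidden states $h^l(u;\xi)$ for $u\in\Omega$ by replacing the attention sums with integrals against $\xi$. Put
$$\Phi(\xi)=\int e\bigl(h^L(u;\xi)\bigr)\,d\xi(u).$$
A string of length $n$ has energy $E(x)=n\Phi(\xi_x)$, where $\xi_x=\frac1n\sum_i\delta_{(x_i,\tau_i)}$ and $\delta_u$ denotes a point mass.

Fix an integer $s>A+r$. For a signed measure $\chi$ on $\Omega$, let $\hat\chi(a,k)$ be the $k$th Fourier coefficient of its part with letter $a$. Define the Hilbert norm
$$\|\chi\|^2=\sum_{a\in V}\sum_{k\in\mathbb Z^r}(1+|k|)^{-2s}\,|\hat\chi(a,k)|^2.$$
Probability measures have bounded norm. The Cauchy–Schwarz inequality and Parseval's identity give
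$$\Bigl|\int\varphi\,d\chi\Bigr|\le C\|\varphi\|_{C^s}\|\chi\|.\tag{7}$$

**Lemma 6.** *There are functions $\Phi'(\cdot\,;\xi)$ on $\Omega$, bounded in every $C^j$ norm uniformly in $\xi$ and $\theta$, such that*
$$\Bigl|\Phi(\xi')-\Phi(\xi)-\int\Phi'(v;\xi)\,d(\xi'-\xi)(v)\Bigr|\le C\|\xi'-\xi\|^2.$$
*In particular, $\Phi$ is Lipschitz in this norm.*

*Proof.* Write $\chi=\xi'-\xi$. Call a vector-valued function $P(u;\xi)$ of $u\in\Omega^p$ *regular* if
$$P(u;\xi')=P(u;\xi)+\int P'(u,v;\xi)\,d\chi(v)+\mathcal R(u),$$
where, for every $j$, both $P$ and $P'$ are uniformly bounded in $C^j$ and $\|\mathcal R\|_{C^j}\le C_j\|\chi\|^2$. By (7), a regular function changes by $O(\|\chi\|)$ in each $C^j$ norm.

Smooth functions that do not depend on $\xi$ are regular, and so are tuples of regular functions. Taylor's formula with integral remainder shows that a smooth function of a regular function is regular. This includes division by a denominator that is bounded below.

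Regularity is also preserved when the last variable $v$ is integrated against $\xi$. The new derivative is
$$P(u,v;\xi)+\int P'(u,v',v;\xi)\,d\xi(v'),$$
and the new remainder is
$$\iint P'(u,v,v';\xi)\,d\chi(v')\,d\chi(v)+\int\mathcal R(u,v)\,d\xi'(v).$$
Applying (7) twice bounds this remainder by $O(\|\chi\|^2)$ in every $C^j$ norm.

The functional $\Phi$ is built by finitely many of these operations, so it is regular. □

*Proof of Theorem 6.* For distributions $z=(z_1,\dots,z_n)$ on $V$, define
$$\xi_z=\frac1n\sum_iz_i\otimes\delta_{\tau_i},\qquad\mathcal M(z)=\frac1n\sum_iH(z_i)-\Phi(\xi_z).$$
Let $y$ have independent letters with these distributions. Then $\mathbb E\xi_y=\xi_z$, and independence gives $\mathbb E\|\xi_y-\xi_z\|^2\le C/n$. The linear term in Lemma 6 has mean zero, so
$$\left|\frac{H(y)-\mathbb E\,E(y)}n-\mathcal M(z)\right|\le\frac Cn,\qquad\text{and hence}\qquad\gamma_n\ge\mathcal M(z)-\frac Cn.\tag{8}$$

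Let $\mathcal M_m^*$ be the maximum of $\mathcal M$ at length $m$. An encoder has no fading layers, so $\nu=1$ in the proof of Theorem 4, and the string $y$ in (6) has independent letters. By (6) and (8),
$$\liminf_{m\to\infty}\mathcal M_m^*\ge\gamma.\tag{9}$$

Let $z$ attain $\mathcal M_m^*$. Entropy has infinite inward slope at the boundary of the simplex, while $\Phi$ is Lipschitz, so each $z_i$ lies in the interior. The first-order condition gives $z_i=\zeta(\tau_i)$, where
$$\zeta_a(\tau)=\frac{\exp(-\Phi'((a,\tau);\xi_z))}{\sum_{a'}\exp(-\Phi'((a',\tau);\xi_z))}.$$
By Lemma 6, the coordinates of $\zeta$ are bounded away from zero and bounded in every $C^j$ norm, uniformly in $m$.

Now fix $n$, and let $z'_i=\zeta(\tau_i)$ for $i\le n$. For any smooth function $\varphi$ of the phase, Lemma 2 gives
$$\Bigl|\frac1n\sum_{i\le n}\varphi(\tau_i)-\frac1m\sum_{i\le m}\varphi(\tau_i)\Bigr|\le C\Bigl(\frac1n+\frac1m\Bigr)\sum_k|k|^A|\hat\varphi(k)|,$$
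because the terms with $\langle k,\omega\rangle=0$ cancel.

For $\varphi=H\circ\zeta$, the last sum is at most $C$. For $\varphi(\tau)=\zeta_a(\tau)e^{-\mathrm i\langle k',\tau\rangle}$, it is at most $C(1+|k'|)^A$. Since $s>A+r$, the second bound implies $\|\xi_{z'}-\xi_z\|\le C(1/n+1/m)$. Together with (8), these bounds give
$$\gamma_n\ge\mathcal M(z')-\frac Cn\ge\mathcal M_m^*-\frac Cn-\frac Cm.$$
Letting $m\to\infty$ and using (9), we obtain $Z_n\ge e^{n\gamma-C}$.

So $Z(\theta,b)$ diverges when $b\le\gamma$, and by Theorem 4 it converges when $b>\gamma$. In the latter case $Z\ge e^{-C}/(e^{b-\gamma}-1)$, which gives
$$b-\gamma\ge\frac c{1+Z}.\tag{10}$$

The algorithm tries $\delta=\frac12,\frac14,\dots$ in turn. For each value, it computes an estimate $\hat\gamma$ within $\delta$ of $\gamma$, and it stops when $b\ge\hat\gamma+2\delta$. Stopping implies $b\ge\gamma+\delta$, so the algorithm never stops when $Z=\infty$. When $Z<\infty$, it stops at the latest when $3\delta\le b-\gamma$.

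It then applies Lemma 5 with precision $\min\{\delta,\varepsilon,1/(2+|b|)\}$. The bound on the running time follows from (10). □
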